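# ON THE CANCELLATION OF ERRORS IN THE INEXACT PROXIMAL POINT ALGORITHM ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact proximal point algorithm, with non-summable step sizes, for a lower semicontinuous convex function having a minimizer on a Hadamard manifold. The errors need not be absolutely summable. We assume instead that, after parallel transport along the iterates, their partial sums have finite $p$-variation. For $p<2$ the iterates either converge to a minimizer or tend to infinity; for $p=2$ this fails on every non-flat manifold. On a rotationally symmetric Hadamard surface whose absolute curvature is nonincreasing in the radius, and for $1<p<2$, convergence holds for all such functions and errors if and only if $\int^\infty(1+\mathcal K(r))^{1/p-1}dr=\infty$. Here $\mathcal K(r)$ is the total absolute curvature of the central disc of radius $r$. We also give a sufficient condition in every dimension. On a non-flat symmetric Hadamard manifold no $p>1$ guarantees convergence, although every $p<2$ does when the set of minimizers is bounded.

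*Key words and phrases*: Proximal point algorithm, Subdifferential, Hadamard manifold, $p$-variation, Holonomy, Total curvature.

## 1. INTRODUCTION

Let $f$ be a proper, convex and lower semicontinuous function on a Hilbert space, and suppose that $f$ has a minimizer. The proximal point algorithm of Martinet [18] and Rockafellar [20] is the process

$$y_n=(I+\lambda_n\partial f)^{-1}(y_{n-1}+e_n),\qquad n=1,2,\dots,\tag{1}$$

where $\lambda_n>0$ and the $e_n$ are errors. Brézis and Lions [5] proved weak convergence to a minimizer when $\sum\lambda_n=\infty$ and $\sum\|e_n\|<\infty$. The exact algorithm was carried to Hadamard manifolds in [8, 14] and to Hadamard spaces in [4]. Ahmadi and Khatibzadeh [2, Theorem 3.2] obtained the theorem of Brézis and Lions, with summable errors, on every Hadamard manifold.

Later work treats relative errors on manifolds [15, 23], and approximate solutions under non-summable errors in Hilbert spaces [13]. These hypotheses concern the size of each error, so they cannot benefit from cancellation between errors. In linear spaces cancellation is used in [3], where a series pairing the errors with the iterates is also required to converge. Sharifnassab and Golestani [22] showed that the supremum of the accumulated errors does not give a linear bound on the deviation of a convex gradient flow. We know of no deterministic result on cancellation on a curved manifold, where different errors belong to different tangent spaces.

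We first fix the notation; see [9, 21] for background. Throughout, $M$ is a Hadamard manifold of dimension $m\geqslant2$, $B(x,R)$ is a closed ball, and $P_{x,y}$ is parallel transport along the geodesic from $x$ to $y$. The distance $d$ is convex on $M\times M$. Each $\exp_x^{-1}$ is nonexpansive, that is,

$$d^2(x,y)+d^2(x,z)-2\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle\leqslant d^2(y,z).\tag{2}$$

The function $f:M\to\,]-\infty,+\infty]$ is always proper, convex and lower semicontinuous, with a nonempty set $Z$ of minimizers. Its subdifferential is
$$\partial f(x)=\{u\in T_xM:\ \langle u,\exp_x^{-1}y\rangle\leqslant f(y)-f(x)\ \text{ for all }y\in M\}.$$
We always assume that $\lambda_n>0$ and $\sum\lambda_n=\infty$. Up to the sign and the numbering of the errors, the algorithm of [2] is

$$\exp_{y_n}^{-1}y_{n-1}+e_n\in\lambda_n\partial f(y_n),\qquad e_n\in T_{y_n}M,\quad n=1,2,\dots.\tag{3}$$

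A sequence satisfying (3) with $e_n\equiv0$ is called *exact*. An exact sequence starts from every point, and is given by $x_n=J_{\lambda_n}x_{n-1}$, where $J_\lambda x$ minimizes $f+d^2(x,\cdot)/2\lambda$.

**Proposition 1.1.** ([2, Theorem 3.2], [4]). *Every exact sequence converges to a point of $Z$.*

The $p$-variation of a sequence $v$ in a metric space is
$$V_p(v;s,t)=\sup\Big\{\Big(\sum_{j=1}^l d(v_{t_{j-1}},v_{t_j})^p\Big)^{1/p}:\ s\leqslant t_0<\dots<t_l\leqslant t\Big\}.$$

**Definition 1.2.** Let $\hat e_n\in T_{y_0}M$ be the parallel transport of $e_n$ along the broken geodesic $y_n,y_{n-1},\dots,y_0$. Put $E_n=\sum_{k\leqslant n}\hat e_k$ and $\omega(s,t)=V_p(E;s,t)$. The errors have *finite $p$-variation* if $\omega(0,\infty)<\infty$. An exponent $p\geqslant1$ is *admissible* on $M$ if, for all $f$ and $\{\lambda_n\}$, every sequence (3) with such errors converges to a point of $Z$.

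For $p=1$ this is the condition $\sum\|e_n\|<\infty$ of [2]. For $p>1$ it is weaker: the errors $\hat e_n=(-1)^nn^{-\alpha}v$ have finite $p$-variation as soon as $\alpha p>1$. The $p$-th power of $V_p$ is superadditive over adjacent intervals. Hence $\omega(0,\infty)<\infty$ implies $\omega(s,\infty)\to0$ as $s\to\infty$.

**Proposition 1.3.** (Young [24]). *Let $p,q\geqslant1$ and $1/p+1/q>1$. For sequences $E$ and $W$ in $\mathbb R^m$,*
$$\Big|\sum_{s<k\leqslant t}\langle E_k-E_{k-1},W_k-W_s\rangle\Big|\leqslant C(m,p,q)\,V_p(E;s,t)\,V_q(W;s,t).$$

Given a continuous function $\kappa:[0,\infty[\,\to[0,\infty[$, we denote by $\psi$ the solution of

$$\psi''=\kappa\psi,\qquad\psi(0)=0,\quad\psi'(0)=1.\tag{4}$$

**Proposition 1.4.** (Hessian and Rauch comparison [9, 21]). *Let $r=d(z,\cdot)$, and suppose that the sectional curvatures at each $x$ are at least $-\kappa(r(x))$. Then $\|\nabla^2r\|\leqslant\psi'(r)/\psi(r)$ away from $z$. Moreover, $d(\exp_z\tau\xi,\exp_z\tau\xi')\leqslant\psi(\tau)\angle(\xi,\xi')$ for unit vectors $\xi,\xi'\in T_zM$ and $\tau\geqslant0$.*

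We write $M_\kappa$ for a smooth surface with metric $dr^2+\psi(r)^2d\theta^2$, whose curvature is $-\kappa(r)$.

Our aim is to find out which exponents are admissible. There turn out to be two different obstructions. The first is local: holonomy rules out $p\geqslant2$ on every non-flat manifold (Theorem 3.2), whereas for $p<2$ every sequence with a cluster point converges (Theorem 2.5). The second lies at infinity: errors that cancel almost perfectly may still drive the iterates away. For nonincreasing $\kappa$, Theorems 2.7 and 3.1 determine exactly when this happens on $M_\kappa$ (Theorem 4.1). In particular, every number in $[1,2[$ is the largest admissible exponent of some surface. In dimension $m\geqslant3$ we obtain a sufficient condition and examples of divergence, but no exact criterion.

Several tools come from earlier work. Restarting the exact algorithm at each iterate is the device of [5] and [2, Theorem 2.3]. Lemma 2.3 is a variant of the mean width argument of Manselli and Pucci [17]. That argument was applied to proximal sequences in [6], and to curves in manifolds in [7, 19]. The range $p<2$ is the classical one for differential equations driven by irregular paths [16, 24].

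## 2. CONVERGENCE RESULTS

**Lemma 2.1.** *Let $\{y_n\}$ satisfy (3), let $\{x_n\}$ be exact with the same step sizes, and put $D_n=d(y_n,x_n)$. Then*

$$D_n(D_n-D_{n-1})\leqslant-\langle e_n,\exp_{y_n}^{-1}x_n\rangle,\tag{5}$$

$$D_n\leqslant D_{n-1}+\|e_n\|.\tag{6}$$

*The values $f(x_n)$ are nonincreasing. If $n\geqslant1$ and $f(v)\leqslant f(x_n)$, then*

$$d^2(x_{n-1},x_n)+d^2(x_n,v)\leqslant d^2(x_{n-1},v),\qquad d(x_0,x_n)\leqslant2d(x_0,v).\tag{7}$$

*Proof.* We may suppose $D_n>0$ in (5). By convexity of $d$ and the first variation formula,
$$D_n(D_{n-1}-D_n)\geqslant-\langle\exp_{y_n}^{-1}y_{n-1},\exp_{y_n}^{-1}x_n\rangle-\langle\exp_{x_n}^{-1}x_{n-1},\exp_{x_n}^{-1}y_n\rangle.$$
By (3) and the monotonicity of $\partial f$, the right side is at least $\langle e_n,\exp_{y_n}^{-1}x_n\rangle$. This gives (5) and (6).

The definition of $J_\lambda$ gives $f(x_n)\leqslant f(x_{n-1})$. If $f(v)\leqslant f(x_n)$, then $\langle\exp_{x_n}^{-1}x_{n-1},\exp_{x_n}^{-1}v\rangle\leqslant0$, and (2) gives the first inequality in (7). The same inequality holds at all earlier steps. Thus $d(x_n,v)\leqslant d(x_0,v)$, which gives the second. ∎

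In the next three statements $1<p<2$ and $q=(p+2)/2$. We fix $o\in M$, put $B=B(o,2)$, and assume that the sectional curvature is at least $-\Lambda$ on $B(o,3)$. The positive constants $C,c$ depend only on $m,p,\Lambda$. For points of $B$ we have

$$\|P_{y,y'}\exp_y^{-1}x-\exp_{y'}^{-1}x'\|\leqslant C\big(d(y,y')+d(x,x')\big),\tag{8}$$

$$\|P_{y',y''}P_{y,y'}-P_{y,y''}\|\leqslant C\,d(y,y')\,d(y',y'').\tag{9}$$

Inequality (8) follows from the Hessian comparison theorem and (2). For (9), recall that the holonomy of a loop differs from the identity by at most $C$ times the area of a spanning disc in $B$. The geodesic cone over the shorter of $[y,y']$ and $[y',y'']$, with apex at the third vertex, has area at most $2d(y,y')d(y',y'')$.

**Lemma 2.2.** *Let $x_k,y_k\in B$ and $W_k\in T_{y_k}M$ for $s\leqslant k\leqslant t$. Suppose that, for all $j,k$ in this range,*
$$\|W_k\|\leqslant C_0,\qquad\|P_{y_j,y_k}W_j-W_k\|\leqslant C_0\big(d(y_j,y_k)+d(x_j,x_k)\big).$$
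*Then*
$$\sum_{s<k\leqslant t}\langle e_k,W_k\rangle\leqslant C\,\omega(s,t)\big(\|W_s\|+C_0V_q(y;s,t)+C_0V_q(x;s,t)\big).$$

*Proof.* Fix $j<k$ and put $N=V_q(y;j,k)$. Let $\Pi$ be parallel transport along the broken geodesic $y_j,\dots,y_k$. Consider a broken geodesic with $l\geqslant2$ edges whose vertices form a subsequence of these points. It has two adjacent edges whose lengths $a,b$ satisfy $a^q+b^q\leqslant2N^q/(l-1)$, and so $ab\leqslant N^2(l-1)^{-2/q}$. Delete their common vertex and repeat. Since $2/q>1$, (9) gives
$$\|\Pi-P_{y_j,y_k}\|\leqslant\min\{2,CN^2\}\leqslant C'N.$$

Let $\hat W_k$ be the transport of $W_k$ to $y_0$, as in Definition 1.2. It follows that
$$\|\hat W_j-\hat W_k\|\leqslant CC_0\big(V_q(y;j,k)+d(x_j,x_k)\big).$$
By superadditivity, $V_q(\hat W;s,t)\leqslant CC_0\big(V_q(y;s,t)+V_q(x;s,t)\big)$. Now apply Proposition 1.3. ∎

**Lemma 2.3.** *There is a set $F\subset B(o,3)$ of at most $C$ points with the following property. For every exact sequence $x_s,\dots,x_n$ in $B$, the numbers $G(k)=\sum_{a\in F}\min_{k\leqslant j\leqslant n}d^2(a,x_j)$ satisfy*
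$$G(k)-G(k-1)\geqslant c\,d(x_{k-1},x_k),\qquad s<k\leqslant n.$$

*Proof.* Put $\delta=\frac12(m+1)^{-1/2}$. By the Rauch theorem, $B(o,3)$ has a $\delta$-net $F$ of at most $C$ points. Each summand of $G$ is nondecreasing in $k$, so we may suppose that $x:=x_{k-1}\neq x_k$.

For $k\leqslant i\leqslant j\leqslant n$, (7) gives $d(x_i,x_j)\leqslant d(x,x_j)$ and $d(x,x_k)\leqslant d(x,x_j)$. By (2), the unit vectors $\xi_j=\exp_x^{-1}x_j/d(x,x_j)$, $k\leqslant j\leqslant n$, have nonnegative inner products. Let $\bar\xi$ be the point of least norm in their convex hull. It is a convex combination of at most $m+1$ of them, so $\|\bar\xi\|\geqslant2\delta$. The vector $v=\bar\xi/\|\bar\xi\|$ therefore satisfies $\langle v,\xi_j\rangle\geqslant\|\bar\xi\|\geqslant2\delta$ for all $j$.

Choose $a\in F$ within $\delta$ of $\exp_x(-v)$. Then $\|\exp_x^{-1}a+v\|\leqslant\delta$, and (2) gives
$$d^2(a,x_j)\geqslant d^2(a,x)+2\delta\,d(x,x_j)\geqslant d^2(a,x)+2\delta\,d(x,x_k),\qquad k\leqslant j\leqslant n.$$
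Hence the summand belonging to $a$ increases by at least $2\delta\,d(x,x_k)$. ∎

For $s\geqslant0$ we denote by $\{x^s_k\}_{k\geqslant s}$ the exact sequence with $x^s_s=y_s$ and $x^s_k=J_{\lambda_k}x^s_{k-1}$.

**Proposition 2.4.** *There are $\varepsilon,C_1>0$, depending only on $m,p,\Lambda$, with the following property. Let $\{y_k\}$ satisfy (3) with $\omega(0,n)\leqslant\varepsilon$. Suppose that for each $k\leqslant n$ at least one of $y_k$ and $x^0_k$ lies in $B(o,1)$. Then*

$$\max_{k\leqslant n}d(y_k,x^0_k)\leqslant C_1\sqrt{\omega(0,n)},\qquad V_q(y;0,n)\leqslant C_1.\tag{10}$$

*Proof.* Put
$$\Delta(s,t)=d(y_t,x^s_t),\qquad N(s,t)=V_q(y;s,t),\qquad\ell(s,t)=\sum_{s<k\leqslant t}d(x^s_{k-1},x^s_k).$$
By (6) with zero errors,

$$d(x^s_j,x^t_j)\leqslant\Delta(s,t),\qquad s\leqslant t\leqslant j.\tag{11}$$

We first prove (10) assuming that $\omega(0,n)\leqslant1$ and that $x^s_k\in B$ for all $0\leqslant s\leqslant k\leqslant n$. Sum (5), using $D_k^2-D_{k-1}^2\leqslant2D_k(D_k-D_{k-1})$. Then apply Lemma 2.2 to $W_k=-\exp_{y_k}^{-1}x^s_k$, which is permitted by (8). Since $W_s=0$, we obtain

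$$\Delta(s,t)^2\leqslant C\,\omega(s,t)\big(N(s,t)+\ell(s,t)\big).\tag{12}$$

Let $G_s=\sum_{a\in F}\min_{s\leqslant j\leqslant n}d^2(a,x^s_j)$, so that $0\leqslant G_s\leqslant C$. Lemma 2.3 and (11) give
$$c\,\ell(s,t)\leqslant G_t-G_s+C\Delta(s,t).$$
Put $Q=\omega+\sqrt{\omega N}$. By (12), $\Delta\leqslant\eta\ell+C_\eta Q$ for every $\eta>0$. Taking $\eta$ small, we get

$$\tfrac c2\,\ell(s,t)\leqslant G_t-G_s+CQ(s,t),\qquad d(y_s,y_t)\leqslant2\ell(s,t)+CQ(s,t).\tag{13}$$

Define $\sigma\in\,]p,q[$ by $2/\sigma=1/p+1/q$. Superadditivity and Hölder's inequality show that $\sum_jQ(t_{j-1},t_j)^\sigma\leqslant CQ(0,n)^\sigma$ for every partition $0=t_0<\dots<t_l=n$. Summing (13) over the partition therefore gives
$$\sum_{j=1}^ld(y_{t_{j-1}},y_{t_j})\leqslant C\big(1+Q(0,n)\big)\,l^{1-1/\sigma}.$$

Now take any partition, and select the $l$ intervals on which $y$ has the largest increments. They can be completed to a partition with at most $2l+1$ intervals. Hence the $l$-th largest increment is at most $C(1+Q(0,n))l^{-1/\sigma}$. Since $q>\sigma$, we conclude that
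$$N(0,n)\leqslant C\big(1+Q(0,n)\big)\leqslant C\big(2+\sqrt{N(0,n)}\big).$$
Thus $N(0,n)\leqslant C$. Then $\ell(0,n)\leqslant C$ by (13), and (12) gives (10) with some constant $C_1$.

It remains to remove the additional assumption. Choose $\varepsilon$ with $C_1\sqrt\varepsilon+\varepsilon\leqslant1/2$, and use induction on $n$. If (10) holds for $n-1$, then (6) gives $\Delta(0,k)\leqslant1/2$ for all $k\leqslant n$. Thus $x^0_k\in B(o,3/2)$, and (11) gives $x^s_k\in B$ for $s\leqslant k\leqslant n$. The first part of the proof now yields (10) for $n$. ∎

The proposition may be applied from any starting index. Multiplying the metric by a constant preserves (3), after a change of the step sizes. So it also applies to balls of radius $R$, if the curvature is at least $-\Lambda/R^2$ on $B(o,3R)$ and $\omega\leqslant\varepsilon R$. The bounds in (10) then become $C_1\sqrt{R\omega}$ and $C_1R$.

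**Theorem 2.5.** *Let $\{y_n\}$ satisfy (3) with errors of finite $p$-variation, where $1\leqslant p<2$. Then either $\{y_n\}$ converges to a point of $Z$, or $d(y_0,y_n)\to\infty$.*

*Proof.* Since $V_p$ decreases with $p$, we may assume $p>1$. Let $z\in Z$, and suppose that $y_s\in B(z,R)$ for infinitely many $s$. For these $s$, the sequence $x^s$ stays in $B(z,R)$ by (7), and it converges to some $z_s\in Z$ by Proposition 1.1. The curvature is bounded on $B(z,3R)$. Hence, for all large such $s$, Proposition 2.4 gives
$$\limsup_{n\to\infty}d(y_n,z_s)\leqslant C_1\sqrt{R\,\omega(s,\infty)}.$$
The right side tends to $0$ as $s\to\infty$. So $\{y_n\}$ is a Cauchy sequence, and its limit lies in the closed set $Z$. ∎

To exclude the second alternative, we work at the length scale $L=\psi/\psi'$.

**Lemma 2.6.** *If $\kappa$ is nonincreasing, then $\kappa L^2\leqslant1$, $0\leqslant L'\leqslant1$ and $L(r)\leqslant r$.*

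*Proof.* Fix $r$. On $[0,r]$ the derivative of $\psi'^2-\kappa(r)\psi^2$ is $2\psi\psi'(\kappa-\kappa(r))\geqslant0$. Hence $\psi'(r)^2\geqslant\kappa(r)\psi(r)^2$. The rest follows from $L'=1-\kappa L^2$ and $L(0)=0$. ∎

**Theorem 2.7.** *Suppose that the sectional curvatures at each $x\in M$ are at least $-\kappa(d(o,x))$, where $o\in M$ and $\kappa$ is continuous and nonincreasing. Let $\{y_n\}$ satisfy (3) with errors of finite $p$-variation, where $1<p<2$. Then $\{y_n\}$ converges to a point of $Z$ in each of the following cases:*

(i) *$Z$ is bounded;*

(ii) *the solution $\psi$ of (4) satisfies*

$$\int_1^\infty\psi'(r)^{-(m-1)(1-1/p)}\,dr=\infty.\tag{14}$$

*Proof.* Fix $z\in Z$. We may assume that $o=z$. Indeed, put $b=d(o,z)$. The curvature bound holds about $z$ with $\tilde\kappa(r)=\kappa(\max\{r-b,0\})$. The corresponding function $\tilde\psi(\cdot+b)$ solves the differential equation in (4). For large $C$, the function $C\psi-\tilde\psi(\cdot+b)$ and its derivative are positive at $1$, hence on $[1,\infty[$. So (14) passes to $\tilde\psi$.

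Put $r(x)=d(z,x)$. By Theorem 2.5, it is enough to derive a contradiction from $r(y_n)\to\infty$.

The function $\rho(x)=L(r(x))/10$ is $\frac1{10}$-Lipschitz. Let $x\neq z$. On $B(x,3\rho(x))$ we have $L(r)\geqslant\rho(x)$. So on this ball the curvature is at least $-\rho(x)^{-2}$, and $\|\nabla^2r\|\leqslant\rho(x)^{-1}$. Thus Lemma 2.2 and Proposition 2.4 apply at the scale $\rho(x)$, with $\Lambda=1$.

Fix $\eta\in\,]0,\varepsilon]$ with $C_1\sqrt\eta+\eta\leqslant1/40$. Choose $s_0$ such that $r(y_n)\geqslant1$ for $n\geqslant s_0$ and $\omega(s_0,\infty)\leqslant\eta L(1)/10$. Given $s_i$, put
$$\bar y_i=y_{s_i},\qquad r_i=r(\bar y_i),\qquad\rho_i=\rho(\bar y_i),$$
and let $s_{i+1}$ be the first $n>s_i$ with $d(y_n,\bar y_i)>\rho_i$. The numbers $\omega_i=\omega(s_i,s_{i+1})$ satisfy $\sum\omega_i^p<\infty$, and $\omega_i\leqslant\eta\rho_j$ for all $i,j$.

*Step 1: the gain in radius.* The constant sequence $z$ is exact, so (5) gives $r(y_n)-r(y_{n-1})\leqslant\langle e_n,\nabla r(y_n)\rangle$. By Proposition 2.4, $V_q(y;s_i,s_{i+1}-1)\leqslant C_1\rho_i$. Apply Lemma 2.2 at the scale $\rho_i$, with $W_n=\nabla r(y_n)$ and constant $x_n$, on the interval from $s_i$ to $s_{i+1}-1$. Estimate the last step by $\|e_{s_{i+1}}\|\leqslant\omega_i$. This gives

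$$r_{i+1}-r_i\leqslant C\omega_i.\tag{15}$$

*Step 2: descent.* We claim that for each $i\geqslant0$ there is a point $w_{i+1}$ such that

$$d(w_{i+1},\bar y_{i+1})\leqslant\rho_{i+1}/20,\qquad f(w_{i+1})<f(v)\ \text{ for all }v\in B(\bar y_i,\rho_i/4).\tag{16}$$

Suppose first that $d(\bar y_i,\bar y_{i+1})\leqslant3\rho_i$, so that $\rho_{i+1}\geqslant0.7\rho_i$. Take $w_{i+1}=x^{s_i}_{s_{i+1}}$. Proposition 2.4 and (6) give
$$d(w_{i+1},\bar y_{i+1})\leqslant C_1\sqrt{\rho_i\omega_i}+\omega_i\leqslant\rho_i/40\leqslant\rho_{i+1}/20.$$
Hence $d(\bar y_i,w_{i+1})>\rho_i/2$, and the second inequality in (7) proves the claim.

Suppose next that $d(\bar y_i,\bar y_{i+1})>3\rho_i$. Put $y'=y_{s_{i+1}-1}$ and $w_{i+1}=J_{\lambda_{s_{i+1}}}y'$. By (6),
$$d(w_{i+1},\bar y_{i+1})\leqslant\omega_i\leqslant\min\{\rho_i,\rho_{i+1}\}/20.$$
So $d(y',w_{i+1})>\frac54\rho_i\geqslant d(y',v)$ for all $v\in B(\bar y_i,\rho_i/4)$. Now the first inequality in (7) proves the claim.

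By (16), the sequence $f(w_i)$ is finite and decreasing, and $r(w_i)\to\infty$. A subsequence of the segments $[z,w_i]$ converges to a ray on which $f\leqslant f(w_1)$. A convex function that is bounded above on a ray is nonincreasing along it. So this ray lies in $Z$, which is a contradiction in case (i).

*Step 3: separation of directions.* By convexity, $f\leqslant f(w_j)$ on $[z,w_j]$. Therefore (16) shows that

$$[z,w_j]\cap B(\bar y_i,\rho_i/4)=\varnothing\qquad\text{for }j>i.\tag{17}$$

Let $I=\{i\geqslant1:\ r_j>r_i\text{ for all }j>i\}$. This set is infinite, because $r_i\to\infty$. Let $\xi_i\in T_zM$ be the unit vector pointing to $w_i$.

Take $i<j$ in $I$, and put $\tau=r_i-\rho_i/20$. The function $t\mapsto t-L(t)/200$ is increasing, so both $r(w_i)$ and $r(w_j)$ are at least $\tau$. By (16) and (17),
$$d(\exp_z\tau\xi_i,\bar y_i)\leqslant\tfrac3{20}\rho_i,\qquad d(\exp_z\tau\xi_j,\bar y_i)>\tfrac14\rho_i.$$
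Proposition 1.4 now gives $\psi(r_i)\angle(\xi_i,\xi_j)>\rho_i/10$, that is,
$$\angle(\xi_i,\xi_j)>\frac1{100\,\psi'(r_i)}.$$
Since $\psi'$ is nondecreasing, the spherical caps with centres $\xi_i$ and radii $1/(200\psi'(r_i))$, $i\in I$, are pairwise disjoint. Adding their volumes, we obtain

$$\sum_{i\in I}\psi'(r_i)^{-(m-1)}<\infty.\tag{18}$$

*Step 4: conclusion.* Let $i<i'$ be consecutive elements of $I$. Then $r_{i'}=\min_{j>i}r_j\leqslant r_{i+1}$, so $r_{i'}-r_i\leqslant C\omega_i$ by (15). Put $\gamma=(m-1)(1-1/p)$ and $i_0=\min I$. By Hölder's inequality and (18),
$$\int_{r_{i_0}}^\infty\psi'^{-\gamma}\,dr\leqslant C\sum_{i\in I}\omega_i\,\psi'(r_i)^{-\gamma}\leqslant C\Big(\sum_i\omega_i^p\Big)^{1/p}\Big(\sum_{i\in I}\psi'(r_i)^{-(m-1)}\Big)^{1-1/p}<\infty.$$
This contradicts (14). ∎

## 3. DIVERGENCE RESULTS

In the first construction the algorithm moves sideways, while every error pushes essentially outwards. Seen in a parallel frame, the outward direction rotates so quickly that the errors cancel.

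**Theorem 3.1.** *Let $\kappa$ be nonincreasing, let $p>1$, and suppose that $\int_1^\infty\psi'(r)^{1/p-1}dr<\infty$. Let $M$ be $M_\kappa$, or contain $M_\kappa$ as a complete totally geodesic surface. Then there are a Lipschitz convex function $f$ whose set of minimizers is a ray, step sizes $\lambda_n\geqslant1$, and a sequence (3) with errors of finite $p$-variation, such that $d(y_0,y_n)\to\infty$.*

*Proof.* Put $g=\psi'^{1/p-1}$ and $\vartheta(r)=\int_r^\infty g$. Choose $r_0\geqslant1$ with $\vartheta(r_0)<\pi$. Let $\Theta$ be a primitive of $\psi'g=\psi'^{1/p}$.

We first show that $\Gamma(r)=\int_{r_0}^re^{-i\Theta(t)}dt$ has finite $p$-variation on $[r_0,\infty[$. Let $r_0\leqslant a<b$, and put $h=\min\{b-a,1/\Theta'(a)\}\leqslant1$. Since $\Theta'$ is nondecreasing, integration by parts gives $|\Gamma(b)-\Gamma(a)|\leqslant2h$. By Lemma 2.6, $(\log\psi')'=\kappa L\leqslant1/L(1)$ on $[1,\infty[$. So $g(a)\leqslant Cg(t)$ for $t\in[a,a+1]$. Consequently
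$$|\Gamma(b)-\Gamma(a)|^p\leqslant2^ph\,\Theta'(a)^{1-p}=2^ph\,g(a)\leqslant C\int_a^bg.$$
Summing over a partition proves the assertion.

Take a partition $r_0<r_1<\dots$ of $[r_0,\infty[$, and put $h_n=r_n-r_{n-1}$. Let $y_n\in M_\kappa$ have polar coordinates $(r_n,\vartheta(r_n))$. Put
$$u_n=h_ng(r_n)\,\partial_\theta,\qquad e_n'=u_n-\exp_{y_n}^{-1}y_{n-1}.$$
The curve $(r,\vartheta(r))$ has velocity $\partial_r-g\partial_\theta$. Hence $e_n'=h_n\partial_r+O(h_n^2)$.

Identify the tangent planes of $M_\kappa$ with $\mathbb C$ by the frame $(\partial_r,\psi^{-1}\partial_\theta)$. Along any curve, this frame turns through the angle $\int\psi'\,d\theta$ relative to a parallel frame. Therefore the transport of $e_n'$ to $y_0$ is $\hat e_n'=e^{-i\Theta_n}e_n'$, where
$$\Theta_n-\Theta_{n-1}=\Theta(r_n)-\Theta(r_{n-1})+O(h_n^2).$$
We also have $\Gamma(r_n)-\Gamma(r_{n-1})=h_ne^{-i\Theta(r_n)}+O(h_n^2)$.

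The three remainders are uniform on bounded intervals of $r$. Choose the partition so fine that those belonging to $[r_0+j,r_0+j+1]$ have total size at most $2^{-j}$, for every $j$. Then $\Theta_n-\Theta(r_n)=\beta+O(2^{-r_n})$ for some constant $\beta$, and
$$\sum_n\big|\hat e_n'-e^{-i\beta}\big(\Gamma(r_n)-\Gamma(r_{n-1})\big)\big|<\infty.$$
Thus the errors $e_n'$ have finite $p$-variation.

It remains to construct $f$. The sectors $K_n=\{0\leqslant\theta\leqslant\vartheta(r_n)\}\subset M_\kappa$ are closed and convex. They decrease to the ray $\theta=0$. We have $y_n\in K_n$, and $\langle u_n,\exp_{y_n}^{-1}x\rangle\leqslant0$ for $x\in K_n$. Since $\exp_{y_n}^{-1}$ is nonexpansive, $u_n/\|u_n\|$ is a subgradient of $d(\cdot,K_n)$ at $y_n$.

Choose successively $c_j>0$ such that $c_j\leqslant\|u_j\|$ and $c_j\leqslant2^{-j}c_n/\|u_n\|$ for all $n<j$. Put
$$f=\sum_{j\geqslant1}c_j\,d(\cdot,K_j),\qquad\lambda_n=\|u_n\|/c_n\geqslant1.$$
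This function is convex and Lipschitz on $M$, and $Z=\bigcap K_j$. At $y_n$, the functions $d(\cdot,K_j)$ with $j<n$ have the subgradient $0$. Those with $j>n$ have subgradients of norm at most $1$. Hence $u_n+b_n\in\lambda_n\partial f(y_n)$ for some $b_n$ with $\|b_n\|\leqslant\lambda_n\sum_{j>n}c_j\leqslant2^{-n}$.

So (3) holds with $e_n=e_n'+b_n$. These errors have finite $p$-variation, and $r_n\to\infty$. ∎

**Theorem 3.2.** *Suppose that $M$ is not flat. Then there are a Lipschitz convex function $f$ with a bounded set of minimizers, and a bounded nonconvergent sequence $\{y_n\}$, such that (3) holds for all step sizes with errors of finite $2$-variation.*

*Proof.* Let $\pi:O(M)\to M$ be the bundle of orthonormal frames, with any Riemannian distance. For $v\in\mathbb R^m$, let $H_v$ be the standard horizontal field [11]. The *development* from $U$ of a piecewise $C^1$ path $c$ in $\mathbb R^m$ is the solution of $\dot U=H_{\dot c}(U)$ starting at $U$.

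Call a map $S:O(M)\to O(M)$ *$D$-reachable* if, for every $U$ and every $\epsilon>0$, there is a path $c$ such that

- $V_2(c)<\epsilon$;
- the development of $c$ from $U$ ends within $\epsilon$ of $S(U)$;
- the projection of this development stays in $B(\pi U,D+\epsilon)$.

The field $[H_a,H_b]$ is vertical, and it vanishes at $U$ only if $R(Ua,Ub)=0$. Since $M$ is not flat, we can choose $U_0,a,b$, with $a$ small, so that its time-one flow $\Phi$ satisfies $\Phi(U_0)\neq U_0$.

*Step 1: $\Phi$ and $\Phi^{-1}$ are $0$-reachable.* We use the classical averaging principle [12]. Let $X(t,\cdot)$ be smooth, let $\alpha>0$, and put $c_\nu(t)=\sqrt{2\alpha/\nu}\,(a\cos\nu t+b\sin\nu t)$. As $\nu\to\infty$, the solution of $\dot U=X+H_{\dot c_\nu}$ converges uniformly on $[0,1]$ to the solution of $\dot U=X+\alpha[H_a,H_b]$ with the same initial value, provided that the latter exists on $[0,1]$.

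Fix $n$, and start from $\dot U=[H_a,H_b]$. Apply the principle $n$ times with $\alpha=1/n$. Each time, replace one portion $\frac1n[H_a,H_b]$ by an oscillation, and include all other terms in $X$. Choose the frequencies successively, sufficiently large and with $\nu_{j+1}\geqslant4\nu_j$. Then the development of $c=\sum_jc_{\nu_j}$ is as close as we wish to the flow line of $[H_a,H_b]$. Moreover,
$$|c(t)-c(s)|\leqslant Cn^{-1/2}\sum_j\nu_j^{-1/2}\min\{1,\nu_j|t-s|\}\leqslant C'n^{-1/2}|t-s|^{1/2}.$$
Thus $V_2(c)\leqslant C'n^{-1/2}$, which is small for large $n$. Interchanging $a$ and $b$ gives the result for $\Phi^{-1}$.

*Step 2: a reachable map that moves a base point.* Choose $v$ with $\Phi(U_0)v\neq U_0v$, and put $Y=\Phi^*H_v-H_v$. Since $\pi\circ\Phi=\pi$, we have $d\pi(Y(U))=\Phi(U)v-Uv$. This vector is bounded, so $Y$ is complete. It is nonzero at $U_0$. After shrinking $v$, the time-one flow $\Psi$ of $Y$ therefore satisfies $\pi\Psi(U_0)\neq\pi U_0$.

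Let $T_t$ be the flow of $H_v$. By the Lie–Trotter formula [1, Section 4.1],
$$\Psi_k:=(\Phi^{-1}\circ T_{1/k}\circ\Phi\circ T_{-1/k})^k\to\Psi,\qquad\Psi_k^{-1}\to\Psi^{-1}$$
pointwise. The maps $T_{\pm1/k}$ are developments of the segments $\pm v/k$. Replace each factor $\Phi^{\pm1}$ by a path from Step 1. By continuity of the factors, the resulting development can be made to end as close as we wish to $\Psi_k(U)$.

The concatenated path is the sum of two paths. One has arbitrarily small $2$-variation. The other has length $2|v|$ and lies in a segment of length $|v|/k$, so its $2$-variation is at most $|v|\sqrt{2/k}$. Hence $\Psi$ is $2|v|$-reachable, and so is $\Psi^{-1}$ by the same argument.

*Step 3: the sequence.* Choose a relatively compact open neighbourhood $\mathcal N$ of $U_0$ such that $\pi\mathcal N$ and $\pi\Psi(\mathcal N)$ are at positive distance. Starting from $U_0$, we can travel alternately into $\Psi(\mathcal N)$ and into $\mathcal N$, using at the $j$-th trip a path of $2$-variation less than $2^{-j}$. The projections stay in a fixed ball.

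Replace each path, as it is chosen, by a fine inscribed polygon. This does not increase its $2$-variation, and changes its development arbitrarily little. Concatenation gives a polygon with vertices $c_0,c_1,\dots$ and finite $2$-variation. Its development projects to a broken geodesic, whose vertices $y_n$ are bounded and do not converge.

Put $e_n=-\exp_{y_n}^{-1}y_{n-1}$. Then $\hat e_n=U_0(c_n-c_{n-1})$, so the errors have finite $2$-variation. Finally, let $f$ be the distance to a closed ball containing all the $y_n$. Then $0\in\partial f(y_n)$, and (3) holds. ∎

**Remark 3.3.** Theorem 2.5 does not extend to maximal monotone vector fields for any $p>1$, even if $\sum\lambda_n^2=\infty$. On $\mathbb C$ take $A(y)=-iy$, and put
$$y_n=e^{i\sqrt n},\qquad\theta_n=\sqrt n-\sqrt{n-1},\qquad\lambda_n=\sin\theta_n.$$
The corresponding errors are $e_n=(1-\cos\theta_n)y_n$. For $n\geqslant2$ they equal $\frac14\int_{\sqrt{n-1}}^{\sqrt n}e^{it}t^{-1}dt+O(n^{-3/2})$. They have finite $p$-variation, because for $1\leqslant a<b$
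$$\Big|\int_a^be^{it}t^{-1}dt\Big|^p\leqslant\Big(\frac{2\min\{b-a,1\}}a\Big)^p\leqslant4^p\int_a^bt^{-p}dt.$$

## 4. APPLICATION TO SURFACES AND SYMMETRIC SPACES

On $M_\kappa$, the disc of radius $r$ about the pole has total absolute curvature
$$\mathcal K(r)=2\pi\int_0^r\kappa\psi=2\pi(\psi'(r)-1).$$

**Theorem 4.1.** *Let $\kappa$ be nonincreasing and not identically zero. An exponent $p\geqslant1$ is admissible on $M_\kappa$ if and only if*
$$p<2\qquad\text{and}\qquad\int_1^\infty\big(1+\mathcal K(r)\big)^{1/p-1}dr=\infty.$$

*Proof.* The exponent $p=1$ is admissible on every $M$: by (6) the iterates are bounded, and Theorem 2.5 applies. For $1<p<2$, use Theorem 2.7(ii) with $m=2$ and Theorem 3.1. For $p\geqslant2$, use Theorem 3.2 and the inequality $V_p\leqslant V_2$. ∎

**Corollary 4.2.** *Let $\kappa$ be nonincreasing, with $\kappa(r)=a(a-1)/r^2$ for all large $r$, where $a>1$. The set of admissible exponents on $M_\kappa$ is*
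$$[1,2[\quad\text{if }a\leqslant3,\qquad\qquad\Big[1,\frac{a-1}{a-2}\Big]\quad\text{if }a>3.$$

*Proof.* For large $r$ we have $\psi=Ar^a+A'r^{1-a}$, and $A>0$ because $\psi(r)\geqslant r$. So the integral in Theorem 4.1 diverges exactly when $(a-1)(1-1/p)\leqslant1$. ∎

**Corollary 4.3.** *Let $M$ be a non-flat symmetric Hadamard manifold. Then $p=1$ is the only admissible exponent. If only functions with a bounded set of minimizers are considered, finite $p$-variation of the errors guarantees convergence to a minimizer if and only if $p<2$.*

*Proof.* The manifold $M$ contains a complete totally geodesic surface of constant negative curvature [10]. On that surface $\psi'$ grows exponentially, so Theorem 3.1 applies for every $p>1$. The curvature of $M$ is bounded, so the second assertion follows from Theorems 2.7(i) and 3.2. ∎

In particular, on hyperbolic spaces and on the cones of positive definite matrices of order at least two with their affine invariant metric, the summability hypothesis of [2, Theorem 3.2] cannot be replaced by finite $p$-variation for any $p>1$.
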